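# A Tight $(1-e^{-2})/2$ Approximation for Fixed-Horizon Misinformation Mitigation with Fair Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social platform can counter misinformation by hiring $k$ influencers to spread the truth. In the competitive independent cascade model, a neutral way to treat a user who receives both campaigns at once is to toss a fair coin. This rule destroys submodularity, on which the classical $1-1/e$ guarantee for influencer selection rests. We show that the constant that takes its place is
$$\alpha=(1-e^{-2})/2\approx0.432 .$$
Throughout, ties are fair and the two campaigns share their edge probabilities. For every fixed time horizon and every $\epsilon>0$, we give a randomized polynomial-time $(\alpha-\epsilon)$-approximation on arbitrary directed networks. Conversely, achieving $\alpha+\epsilon$ is NP-hard once the horizon exceeds a constant depending on $\epsilon$. With no restriction on the horizon, we also prove that influencers who participate independently achieve at least an $\alpha$ fraction of the mitigation of any coordinated scheme with the same participation probabilities, and that this fraction is best possible. The proofs represent tie-breaking by random linear maps over $\mathbb F_2$, which lets us split the joint effect of a team into signals carried by its individual members.

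**Keywords:** Misinformation Mitigation; Approximation Algorithm; Correlation Gap

## 1 Introduction

A truth campaign against misinformation requires two decisions: whom to hire, and how to pay them. Wang, Miao, Wu, Wang and Zhang [23] recently studied payment under the competitive independent cascade (CIC) model. Their formulation gives ties a central role. A user reached simultaneously by both campaigns chooses between them at random, by default with a fair coin, and counts as partly protected even if the misinformation wins.

The usual theory of hiring does not cover this model. The $1-1/e$ guarantees for influencer selection [3, 19, 21, 22] use tie rules that make the objective submodular, such as letting one campaign win every tie. Under a fair coin, one truthful neighbor persuades a user with probability $1/2$. Further truthful neighbors add nothing until all the arriving messages are truthful, at which point the probability jumps to 1. Influencers can therefore be complements. We ask how well they can be selected, and how much of their value depends on their acting together.

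**Challenges.** An optimal guarantee has to overcome two obstacles.

- *Challenge I: Breaking up teams.* Rounding a fractional solution separates influencers who complement one another. A user-by-user estimate loses a factor of two at every tie along a propagation path, so its loss is exponential in the horizon.
- *Challenge II: Finding the teams.* Even within a few rounds, a user can depend on arbitrarily many seeds. A relaxation with one variable per team has exponential size.

**Our solution.** We start from a classical identity for the threshold voter model [7, 11]: a fair tie-break has the same law as the parity of a random odd subset of the arriving messages. Using it, we write the effect of any team as a sum modulo 2 of *signals*, one for each member. A seed can produce its signal even when its teammates are absent, and signals from different teams can be superposed without overestimating the true mitigation (Lemma 3.3). Rounding thus incurs one loss for the entire cascade. The constant $\alpha$ is the probability that a Poisson variable of mean one is odd.

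For the second challenge, we prove that teams of bounded size suffice at any fixed horizon (Lemma 4.2). Where many seeds are relevant, so many of them can reach the user that random signals are enough. The result is a concave program of polynomial size, which our algorithm, Parity-App, solves and rounds.

**Contributions.** For the CIC model with fair ties and common edge probabilities, we prove the following.

- The worst-case ratio between independent and coordinated participation, over all networks and horizons, is exactly $\alpha$ (Theorem 3.5).
- For every fixed horizon, Parity-App achieves ratio $\alpha-\epsilon$ in polynomial time on every network (Theorem 4.1).
- Ratio $\alpha+\epsilon$ is NP-hard for every sufficiently large horizon (Theorem 5.2).

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\alpha$ is the largest constant that can be approached at all fixed horizons. The exponent of the running time grows rapidly with the horizon and with $1/\epsilon$, so the algorithm is of theoretical interest. For an unbounded horizon we do not determine the optimal polynomial-time ratio. Our bounds place it between $(1-1/e)/2$ and $\alpha$.

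**Roadmap.** Section 2 defines the problem and reduces it to circuits. Section 3 develops parity signals, Section 4 presents Parity-App, and Section 5 proves the matching bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and rational edge probabilities $p(u,v)$. The misinformation seeds $S_M\subseteq V$ are given. Every node of $P=V\setminus S_M$ may be chosen as a truth seed. Table 1 collects the main symbols.

*Table 1. Frequently used notations*

| Notation | Description |
|---|---|
| $L$, $\ell(v)$ | the live graph, and the distance from $S_M$ to $v$ in it |
| $\tau$, $\rho(S)$ | the horizon, and the expected mitigation of seed set $S$ |
| $C$, $f_C$ | a tie circuit and its value |
| $\mathrm{par}(u)$, $\mathrm{ext}(u)$ | the parents and external seeds of gate $u$ |
| $\omega$, $D$ | a parity world and its dual set |
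| $Y_r$, $\Phi_C$ | the signal of rule $r$, and the parity potential |

### 2.1 Competitive Information Diffusion

**Diffusion model.** Form the *live graph* $L$ by keeping each edge independently with its probability. Write $d$ for distance in $L$, and put $\ell(v)=d(S_M,v)$. At time 0, the set $S_M$ adopts the misinformation $M$ and a set $S\subseteq P$ adopts the truth $T$. Any other node $v$ is activated at time $\min\{\ell(v),d(S,v)\}$, if this is finite. It receives the campaigns of its live incoming neighbors activated one step earlier. If only one campaign arrives, $v$ adopts it. Otherwise $v$ decides by an independent fair coin.

**Mitigation metric.** We use the rewards of [23], with parameters $0\le\Lambda<\Delta$. A node earns $\Delta$ if it adopts $T$, earns $\Lambda$ if it adopts $M$ after a tie, and earns 0 otherwise. Truth seeds earn $\Delta$.

For a *horizon* $\tau\in\{1,2,\dots,\infty\}$, let $\rho(S)$ be the expected total reward of the nodes $v$ with finite $\ell(v)$ and $1\le\ell(v)\le\tau$. These are the users whom the misinformation would reach within $\tau$ rounds if unopposed. As is usual for seed selection, we evaluate this counterfactual in the whole live graph, whereas [23] works inside a realized cascade. For $\Delta=1$ and $\Lambda=0$, $\rho(S)$ is the expected number of users saved.

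### 2.2 Problem Definition

**Problem statement.** Given $G$, $S_M$, $\Delta$, $\Lambda$ and a budget $1\le k\le n$, the problem $\mathrm{MM}_\tau$ asks for a set $S\subseteq P$ with $|S|\le k$ that maximizes $\rho(S)$. We denote the optimum by $\mathrm{OPT}$.

### 2.3 Reduction to Tie Circuits

**Definition 2.1 (Tie Circuit).** A *tie circuit* $C$ is a directed acyclic graph with an output gate $v$ reachable from every node, together with a set $\mathrm{dec}(C)\subseteq P$ of *decisive* seeds. Each node has a nonnegative integer level, and the *depth* is the level of $v$. Nodes of level 0 have no parents. Every other node $u$ is a *gate*, with a nonempty set $\mathrm{par}(u)$ of parents at lower levels and a set $\mathrm{ext}(u)\subseteq P$.

In a *run* on $S$, nodes of level 0 have value 0. In order of level, each gate $u$ then takes the value $x_u=1$ with conditional probability
$$\kappa_u(x,S)=\begin{cases}1&\text{if all parents have value }1,\\ 0&\text{if all parents have value }0\text{ and }S\cap\mathrm{ext}(u)=\emptyset,\\ 1/2&\text{otherwise.}\end{cases}$$
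We set $f_C(S)=1$ if $S$ meets $\mathrm{dec}(C)$, and $f_C(S)=\Pr[x_v=1]$ otherwise.

The function $\kappa_u$ is monotone in both arguments. This gives a *comparison principle*. Suppose that a process $y$ vanishes at level 0 and satisfies $\Pr[y_u=1\mid\text{past}]\le\kappa_u(y,S)$ at every gate. Then it can be coupled, one gate at a time, with a run $x$ on $S$ so that $y\le x$. The same holds with both inequalities reversed. In particular, $f_C$ is monotone.

**Lemma 2.2.** *Fix $L$ and a node $v$ with $1\le\ell(v)<\infty$. One can construct in polynomial time two tie circuits $C,C'$ of depth $\ell(v)$ such that, for all $S\subseteq P$, the expected reward of $v$ given $L$ is*
$$(\Delta-\Lambda)f_C(S)+2\Lambda f_{C'}(S).$$

*Proof.* First, every node $u$ with $d(S,u)<\ell(u)$ adopts $T$. Indeed, either $u$ is a truth seed, or each live incoming neighbor $w$ activated at time $d(S,u)-1$ satisfies $\ell(w)\ge\ell(u)-1>d(S,u)-1$. In the latter case $d(S,w)<\ell(w)$, and induction applies.

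The nodes of $C$ are those on shortest live paths from $S_M$ to $v$, with levels $\ell$. The parents of $u$ are its live incoming neighbors of level $\ell(u)-1$. Put $s\in\mathrm{ext}(u)$ if some live edge $\langle w,u\rangle$ has $d(s,w)=\ell(u)-1<\ell(w)$. Put $s\in\mathrm{dec}(C)$ if $d(s,v)<\ell(v)$.

If $S$ contains a decisive seed, then $v$ adopts $T$. Otherwise $d(S,u)\ge\ell(u)$ for every gate $u$, so $u$ is activated at time $\ell(u)$. It receives the campaigns of its parents. Any other sender $w$ has $d(S,w)=\ell(u)-1<\ell(w)$ and therefore sends $T$. Such a sender exists exactly when $S$ meets $\mathrm{ext}(u)$. Thus $f_C(S)$ is the probability that $v$ adopts $T$.

To obtain $C'$, give $v$ an additional parent of level 0, add $\mathrm{dec}(C)$ to $\mathrm{ext}(v)$, and set $\mathrm{dec}(C')=\emptyset$. Then $2f_{C'}(S)$ is the probability that $v$ receives $T$ or is a truth seed. The reward is $\Lambda$ for this event, plus $\Delta-\Lambda$ for adopting $T$. ∎

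**Example 2.3.** Let the output have three parents. Each is the end of a separate chain of two gates, and both gates of chain $i$ have the single external seed $s_i$. Choosing one, two or three seeds gives the values $24/64$, $30/64$ and $45/64$. The third seed adds more than the second, so $f_C$ is not submodular.

## 3 Parity Signals

Throughout this section, fix a tie circuit $C$ of any depth with output $v$.

### 3.1 Motivation and General Idea

Take the parity of a uniformly random odd subset of some bits. If the bits agree, the result is their common value. If they disagree, it is a fair bit, since toggling the membership of one 0 and one 1 flips it. This is exactly the fair tie rule.

**Definition 3.1 (Parity World).** A *parity world* $\omega$ assigns to every gate $u$ a uniformly random odd subset $O_u\subseteq\mathrm{par}(u)$ and a fair bit $\xi_u$, all independently. An edge from $w$ to $u$ is *selected* if $w\in O_u$. The *dual set* $D$ consists of the gates having an odd number of selected paths to $v$. In particular, $v\in D$. A seed $s$ *hits* $D$ if $s\in\mathrm{ext}(u)$ for some $u\in D$.

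Suppose that a bit $e_u$ is injected at each gate. Define $y=0$ at level 0 and $y_u=e_u\oplus\bigoplus_{w\in O_u}y_w$ elsewhere. Expanding the recursion gives
$$y_v=\bigoplus_{u\in D}e_u. \tag{1}$$
External seeds do not act linearly, because whether they matter at a gate depends on the values of its parents. We put this dependence into the injections. Each seed then injects what it *would* inject as a member of a specified team.

### 3.2 Detailed Construction

Let $B\subseteq P$, and let $U$ be a set of gates. The *reference process* $X=X^{B,U}$ is 0 at level 0 and 1 on $U$. At every other gate,
$$X_u=\beta_u\xi_u\oplus\bigoplus_{w\in O_u}X_w,$$
where $\beta_u=1$ if $B$ meets $\mathrm{ext}(u)$ and all parents of $u$ have $X$-value 0, and $\beta_u=0$ otherwise. When $B$ meets $\mathrm{ext}(u)$, the *owner* of $u$ is the first member of $B\cap\mathrm{ext}(u)$ in a fixed order.

A seed $s$ has the following *rules*.

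- For each $B\ni s$ and each $U$, the *block rule* $(B,U,s)$ injects $\beta_u\xi_u$ at every gate $u\notin U$ owned by $s$.
- The *noise rule* injects a fresh private fair bit at every gate $u$ with $s\in\mathrm{ext}(u)$.
- If $s\in\mathrm{dec}(C)$, it also has a *decisive rule*.

The *signal* $Y_r$ of a block or noise rule $r$ is the parity of its injections in $D$. The signal of a decisive rule is 1. Write $\bar Y_r(\omega)=\Pr[Y_r=1\mid\omega]$. For the noise rule of $s$, this is $1/2$ if $s$ hits $D$ and 0 otherwise.

**Lemma 3.2.** *The process $X^{B,U}$ has the law of a run on $B$ in which the gates of $U$ are forced to 1. If $D\cap U=\emptyset$, then $X^{B,U}_v=\bigoplus_{s\in B}Y_{(B,U,s)}$.*

*Proof.* At a gate outside $U$, the conditional probability of $X_u=1$ is $\kappa_u(X,B)$, by the odd-subset identity and the definition of $\beta_u$. For the second claim, regard the forcing at each $u\in U$ as the injection $1\oplus\bigoplus_{w\in O_u}X_w$, and apply (1). ∎

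**Lemma 3.3.** *Let $r_1,\dots,r_j$ be rules of seeds in $R$. Repetitions are allowed, with independent private bits. Then*
$$f_C(R)\ge\Pr[Y_{r_1}\oplus\dots\oplus Y_{r_j}=1].$$

*Proof.* We may assume that $R$ has no decisive seed. Let $e_u$ be the parity of all injections at $u$, and let $y$ be the resulting process. By (1), $y_v$ is the parity of the signals.

Condition on all randomness at gates preceding $u$. This determines the coefficient $\beta_u$ in every reference process. Hence one of two cases holds.

*Case 1: $e_u$ is identically zero.* Then $y_u=1$ with probability $\kappa_u(y,\emptyset)\le\kappa_u(y,R)$.

*Case 2: $e_u$ is a fair bit independent of $O_u$.* This requires $R$ to meet $\mathrm{ext}(u)$. Thus $y_u=1$ with probability $1/2\le\kappa_u(y,R)$.

The comparison principle completes the proof. ∎

The lemma does not require the other members of a block $B$ to lie in $R$. They are only simulated.

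### 3.3 Theoretical Analysis

Give each rule $r$ an *intensity* $z_r\ge0$. The *load* of a seed is the total intensity of its rules. Define
$$a_z(\omega)=\sum_r z_r\bar Y_r(\omega),\qquad \varphi(a)=\frac{1-e^{-2a}}2,\qquad \Phi_C(z)=\mathbb E_\omega\big[\varphi(a_z(\omega))\big].$$
The potential $\Phi_C$ is concave. Also, $\varphi(1)=\alpha$, and $\varphi(ta)\ge t\varphi(a)$ for $t\in[0,1]$.

**Lemma 3.4.** *Suppose that every seed $s$ has load at most $x_s$.*

1. *If $x\in[0,1]^P$ and $R$ contains each $s$ independently with probability $x_s$, then $\mathbb E f_C(R)\ge\Phi_C(z)$.*
2. *Let $\sum_sx_s\le k$, and let $k'\le k$ be odd. Form $R$ from $k'$ independent draws, each giving $s$ with probability $x_s/k$ and nothing with the remaining probability. Then $\mathbb E f_C(R)\ge(k'/k)\Phi_C(z)$.*

*Proof.* (1) Independently take a Poisson number of copies of each rule $r$, with mean $z_r$. Each seed is used independently, with probability at most $1-e^{-x_s}\le x_s$, so the used seeds can be coupled inside $R$. Given $\omega$, the number of signals equal to 1 is Poisson with mean $a_z(\omega)$. It is odd with probability $\varphi(a_z(\omega))$. Apply Lemma 3.3.

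(2) When $s$ is drawn, attach its rule $r$ with probability $z_r/x_s$, and attach nothing with the remaining probability. Given $\omega$, each draw has signal 1 with probability $a/k$, where $a=a_z(\omega)$. The total is odd with probability
$$\frac{1-(1-2a/k)^{k'}}2\ \ge\ \varphi(ak'/k)\ \ge\ \frac{k'}k\,\varphi(a).$$
The first inequality holds even when $1-2a/k<0$, because $k'$ is odd. Apply Lemma 3.3 again. ∎

**Theorem 3.5.** *Consider any network with fair tie-breaking and any horizon $\tau\le\infty$. Let $\mu$ be a distribution over seed sets. Let $R$ contain each $s$ independently with probability $x_s=\Pr_{B\sim\mu}[s\in B]$. Then*
$$\mathbb E\,\rho(R)\ \ge\ \alpha\,\mathbb E_{B\sim\mu}\,\rho(B).$$
*No larger constant is valid for all networks and horizons.*

*Proof.* By Lemma 2.2, it suffices to prove the inequality for each $f_C$. If $B$ contains a decisive seed, add intensity $\mu(B)$ to the decisive rule of one such seed, and put $I_B=1$. Otherwise add intensity $\mu(B)$ to each rule $(B,\emptyset,s)$ with $s\in B$, and put $I_B=X^{B,\emptyset}_v$. Every load is at most $x_s$.

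By Lemma 3.2, $\mathbb E I_B=f_C(B)$, and $I_B=1$ implies that one of the signals assigned to $B$ is 1. Hence $a_z\ge\sum_B\mu(B)I_B$, and the latter sum lies in $[0,1]$. Therefore $\Phi_C(z)\ge\alpha\sum_B\mu(B)f_C(B)$, and Lemma 3.4(1) applies. Tightness is proved in Section 5.1. ∎

Thus a provider whose invitations are accepted independently retains a fixed fraction of the value of coordination, however many ties the truth must pass through.

## 4 Approximation with Provable Guarantees

The preceding proof may use exponentially many rules. We now show that polynomially many suffice when the horizon is fixed.

### 4.1 The Parity-App Algorithm

Fix $\tau<\infty$ and $\epsilon\in(0,1)$. Choose an integer $q=O(\tau+1/\epsilon)$ such that
$$2/q\le\epsilon\qquad\text{and}\qquad3\tau2^{\tau}e^{-q/2}\le\epsilon. \tag{2}$$
Put $K=2^{\tau+4}q$ and $c=K^\tau$. A rule is *small* if it is a noise rule, a decisive rule, or a block rule with $|B|+|U|\le c$. Each circuit from Lemma 2.2 has $n^{O(c)}$ small rules.

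**Sampling circuits.** Let $\mathcal E$ be the event that some edge from $S_M$ to $P$ is live. We may assume that $\Pr[\mathcal E]>0$. Sample $L$ conditioned on $\mathcal E$ by first choosing the first such live edge, as in the edge selection of [23]. Choose $v\in V$ uniformly. If $1\le\ell(v)\le\tau$, return $C$ or $C'$ from Lemma 2.2 with probabilities proportional to $\Delta-\Lambda$ and $2\Lambda$. Otherwise return a one-gate circuit of value zero. For this random circuit,
$$\rho(S)=W\cdot\mathbb E f_C(S),\qquad W=n(\Delta+\Lambda)\Pr[\mathcal E]\le2nm\,\mathrm{OPT}. \tag{3}$$
To see the last inequality, let $p^*$ be the largest probability of an edge from $S_M$ to $P$. Then $\Pr[\mathcal E]\le mp^*$, while seeding the head of that edge earns at least $\Delta p^*$.

**Algorithm 1: Parity-App**

1. Set $\gamma=\epsilon/(2nm)$. If $k\le1/\epsilon$, estimate $\rho(S)/W$ within $\gamma$ for every feasible $S$ by simulation, with total failure probability at most $\epsilon$, and return the best set.
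2. Sample $N=\lceil\gamma^{-2}(n+\ln(2/\epsilon))\rceil$ independent circuits $C_1,\dots,C_N$.
3. Solve the following program within expected additive error $\gamma$. Here $z^j$ ranges over nonnegative intensities on the small rules of $C_j$:
$$\max\ \frac1N\sum_{j=1}^N\Phi_{C_j}(z^j)\quad\text{subject to}\quad\sum_sx_s\le k,\qquad\sum_{r\text{ a rule of }s}z^j_r\le x_s\quad\text{for all }s,j.$$
4. Let $k'$ be the largest odd integer at most $k$. Return the set obtained from $k'$ draws as in Lemma 3.4(2).

### 4.2 Theoretical Analysis

**Theorem 4.1.** *For all fixed $\tau<\infty$ and $\epsilon\in(0,1)$, Parity-App runs in polynomial time on every instance of $\mathrm{MM}_\tau$. It returns a set $R$ with $|R|\le k$ and*
$$\mathbb E\,\rho(R)\ge(\alpha-O(\epsilon))\,\mathrm{OPT},$$
*where the implied constant is absolute.*

The main step replaces an arbitrary seed set by a bounded block and a bounded set of forced gates. Nobody supplies the injections at the forced gates. We show that when these injections matter, many seeds almost always hit the dual set.

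**Lemma 4.2.** *Let $C$ have depth at most $\tau$, and let $S\subseteq P$ contain no decisive seed. There are a set $B\subseteq S$ and a set $U$ of gates, with $|B|+|U|\le c$, such that*

1. $\Pr[X^{B,U}_v=1]\ge f_C(S)$;
2. $\Pr[D\cap U\ne\emptyset\text{ and fewer than }q\text{ seeds of }S\text{ hit }D]\le3\tau e^{-q/2}$.

*Proof.* We assign to each node a *support* $\Gamma$, consisting of seeds and gates. Nodes of level 0 have empty support. For a gate $u$ of level $t$, form the set
$$\big(S\cap\mathrm{ext}(u)\big)\cup\bigcup_{w\in\mathrm{par}(u)}\Gamma(w).$$
If it has at most $K^t$ elements, take it as $\Gamma(u)$. Otherwise call $u$ a *hub* and set $\Gamma(u)=\{u\}$. Let $B$ be the seeds and $U$ the hubs in $\Gamma(v)$. Then $|B|+|U|\le c$.

Call a path *clean* if none of its nodes after the first is a hub. Supports can only grow along a clean path. Moreover, by induction on the level, each $\lambda\in\Gamma(w)$ has an *origin*. This is a gate $g$ with $\lambda\in\Gamma(g)$ and a clean path to $w$, such that either $g=\lambda$ is a hub, or $g$ is not a hub and $\lambda\in S\cap\mathrm{ext}(g)$.

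*Part 1.* Run the circuit on $S$ with all hubs forced to 1. By the comparison principle, the output is 1 with probability at least $f_C(S)$. It depends only on nodes having a clean path to $v$. Among these, the hubs are exactly $U$, and every other gate $u$ has $S\cap\mathrm{ext}(u)\subseteq B$. The output therefore has the law of $X^{B,U}_v$.

*Part 2.* Let $\mathcal B_t$ be the event that the lowest level of a hub in $D$ is $t$ and that fewer than $q$ seeds of $S$ hit $D$. It suffices to prove $\Pr[\mathcal B_t]\le3e^{-q/2}$ for every $t$.

Condition on the sets $O_y$ at levels above $t$. They determine the part of $D$ at levels $t$ and above. We may assume that $D$ contains a hub of level $t$, and we fix the first one, $u$. We may also assume $|S\cap\mathrm{ext}(u)|<q$, since otherwise $\mathcal B_t$ fails.

*Step 1: Choosing parents.* The supports of the parents of $u$ have size at most $K^{t-1}$ each, and their union has more than $K^t-q$ elements. Put $J=2^{\tau+3}q\le K-q$. We can greedily choose parents $w_1,\dots,w_J$ and elements
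$$\lambda_j\in\Gamma(w_j)\setminus\bigcup_{i<j}\Gamma(w_i).$$
Let $g_j$ be an origin of $\lambda_j$ in $\Gamma(w_j)$. For a node $w$ below level $t$, let $D_w$ be the set of gates with an odd number of clean selected paths to $w$. Since supports grow along clean paths,
$$g_j\notin D_{w_i}\qquad\text{whenever }i<j. \tag{4}$$

*Step 2: Many origins reach their parents.* Let $I_j$ indicate that $g_j\in D_{w_j}$. Follow a fixed clean path from $g_j$ to $w_j$. If one node on it has an odd number of clean selected paths from $g_j$, then so does the next, with conditional probability at least $1/2$. Thus $\Pr[I_j=1]\ge2^{-\tau}$.

The variable $I_j$ depends only on sets $O_y$ with $y$ on a clean path from $g_j$ to $w_j$. Each such $y$ satisfies $\lambda_j\in\Gamma(y)\subseteq\Gamma(w_j)$. By the choice of the $\lambda_j$, no gate satisfies this condition for two indices. Hence the $I_j$ are independent. Their sum has mean at least $8q$. By the Chernoff bound, except with probability $e^{-q}$, at least $4q$ indices have $I_j=1$. Let $\mathcal J$ be the first $4q$ of them.

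*Step 3: The hub randomizes the origins.* Define
$$\widetilde D=\bigoplus_{\substack{y\in D\\ \text{level}(y)\ge t}}\ \ \bigoplus_{\substack{w\in O_y\\ \text{level}(w)<t}}D_w,$$
where $\oplus$ denotes symmetric difference. This set records the parities of selected paths to $v$ that start below level $t$ and enter no hub below level $t$.

For $g\ne v$, membership in $D$ obeys the recursion $\mathbf 1_D(g)=\bigoplus_{y:\,g\in O_y}\mathbf 1_D(y)$. The set $\widetilde D$ is obtained from the same recursion by omitting hubs $y$ below level $t$. On $\mathcal B_t$ the omitted terms vanish, so downward induction shows that $\widetilde D$ is the part of $D$ below level $t$.

Consequently, on $\mathcal B_t$, each $g_j\in\widetilde D$ is not a hub, and $\lambda_j$ is a seed that hits $D$. The $\lambda_j$ are distinct. Thus the vector $Z=(\mathbf 1[g_j\in\widetilde D])_{j\in\mathcal J}$ has fewer than $q$ ones.

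Now condition on all sets other than $O_u$, which fixes $\mathcal J$. Condition also on $O_u\setminus\{w_j:j\in\mathcal J\}$. The vector $(\mathbf 1[w_j\in O_u])_{j\in\mathcal J}$ is uniform over the $2^{4q-1}$ vectors of a prescribed parity. The vector $Z$ is an affine function of it over $\mathbb F_2$. By (4) and the choice of $\mathcal J$, the matrix of this function is triangular with unit diagonal. Hence $Z$ is uniform over $2^{4q-1}$ distinct vectors, and
$$\Pr[Z\text{ has fewer than }q\text{ ones}]\le2\Pr[\mathrm{Bin}(4q,1/2)<q]\le2e^{-q/2}.$$
Therefore $\Pr[\mathcal B_t]\le e^{-q}+2e^{-q/2}\le3e^{-q/2}$. ∎

**Lemma 4.3.** *For every circuit $C$ of depth at most $\tau$ and every $S\subseteq P$, there are intensities $z$ on small rules, with load at most 1 on $S$ and 0 elsewhere, such that $\Phi_C(z)\ge(1-\epsilon)^2\alpha f_C(S)$.*

*Proof.* If $S$ has a decisive seed, give its decisive rule intensity 1. Otherwise we may assume that $S$ meets some $\mathrm{ext}(u)$, since $f_C(S)=0$ if it does not. Following a path from $u$ to $v$ then gives $f_C(S)\ge2^{-\tau}$.

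Take $B$ and $U$ from Lemma 4.2. Give intensity $2/q$ to the noise rule of every $s\in S$, and intensity $1-2/q$ to the rule $(B,U,s)$ of every $s\in B$. If at least $q$ seeds of $S$ hit $D$, then $a_z\ge1$. If $D\cap U=\emptyset$ and $X^{B,U}_v=1$, then $a_z\ge1-2/q$ by Lemma 3.2. Lemma 4.2 and (2) now give
$$\Phi_C(z)\ge\varphi(1-\epsilon)\big(f_C(S)-3\tau e^{-q/2}\big)\ge(1-\epsilon)^2\alpha f_C(S).\qquad∎$$

*Proof of Theorem 4.1.* **Approximation guarantee.** By (3), $W\gamma\le\epsilon\,\mathrm{OPT}$. This settles the case $k\le1/\epsilon$. Otherwise put $\hat\rho(S)=\frac WN\sum_jf_{C_j}(S)$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$,
$$|\hat\rho(S)-\rho(S)|\le\epsilon\,\mathrm{OPT}\qquad\text{for all }S\subseteq P.$$
Condition on such a sample. Apply Lemma 4.3 to an optimal set in every circuit, and take $x$ to be its indicator vector. This shows that the optimum of the program is at least $(1-\epsilon)^3\alpha\,\mathrm{OPT}/W$.

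The law of $R$ depends only on the computed vector $x$, so Lemma 3.4(2) applies to every circuit. Since $k'/k\ge1-\epsilon$,
$$\mathbb E\,\hat\rho(R)\ge(1-\epsilon)\big((1-\epsilon)^3\alpha-\epsilon\big)\mathrm{OPT}.$$
Passing from $\hat\rho$ to $\rho$ and removing the conditioning loses another $O(\epsilon)\,\mathrm{OPT}$.

**Time complexity.** The program has $n^{O(c)}$ variables and linear constraints, and every variable lies in $[0,k]$. One parity world per circuit yields an unbiased gradient estimate whose coordinates lie in $[0,1]$.

For a concave objective on a convex set of diameter $A$, with gradient estimates of norm at most $A'$, averaged projected stochastic gradient ascent has expected error $O(AA'/\sqrt i)$ after $i$ steps [15]. Polynomially many steps therefore achieve error $\gamma$. All other operations also take polynomial time for fixed $\tau$ and $\epsilon$. ∎

**Remark.** For an unrestricted horizon, the same algorithm can be run with only noise and decisive rules. If $S$ has no decisive seed, then $X^{S,\emptyset}_v=1$ implies that some seed of $S$ hits $D$. Unit noise intensities thus give $\Phi_C\ge\varphi(1/2)f_C(S)$, and the resulting ratio is $(1-1/e)/2-O(\epsilon)$. Block rules are what raise $\varphi(1/2)$ to $\varphi(1)$.

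## 5 Matching Bounds

Both constructions in this section are acyclic, have a single misinformation seed $s_0$, and give every edge probability 1.

### 5.1 A Gadget for Complementary Seeds

Fix a finite set $\Sigma$ and some *candidate* nodes with no incoming edges. Each candidate may make *offers* of the form $(\sigma,i)\in\Sigma\times\{0,1\}$. The offers $(\sigma,0)$ and $(\sigma,1)$ are *complementary*.

For every $y\in\{0,1\}^\Sigma$, create a chain $s_0\to u_{y,1}\to\dots\to u_{y,b}$. Attach a candidate to chain $y$ if it makes an offer $(\sigma,i)$ with $y_\sigma=i$. To do so, add a private path of length $t$ from the candidate to $u_{y,t}$ for each $1\le t\le b$. All chain ends point to a *collector*, which points to $N$ leaves.

The gadget consists of the newly created nodes. The misinformation reaches its leaves at time $b+2$, and we take $\tau\ge b+2$.

**Lemma 5.1.** *Suppose that $S$ contains no node of the gadget. The probability that the collector and its leaves adopt $T$ is*

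1. *zero, if the candidates in $S$ make no offer;*
2. *at most $1/2$, if they make no complementary pair of offers;*
3. *at least $1-2^{|\Sigma|-b}$, if they make a complementary pair.*

*Proof.* A chain with no attached seed carries $M$. A chain with an attached seed has a tie at each node until $T$ wins, and carries $T$ from then on. It therefore ends in $T$ with probability $1-2^{-b}$.

Part 1 follows at once. Without a complementary pair, some $y$ disagrees with every offer made, so the collector receives $M$. This gives part 2. A complementary pair attaches a seed to every chain, and a union bound gives part 3. ∎

*Proof of tightness in Theorem 3.5.* Let $|\Sigma|=r$, and use $2r$ candidates, one for each offer. Let $\mu$ choose a complementary pair uniformly. Under independent participation, each candidate appears with probability $1/r$, and a complementary pair appears with probability at most $1/r$. The leaves thus adopt $T$ with probability at most
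$$\tfrac12\big(1-(1-1/r)^{2r}\big)+1/r.$$
Under $\mu$, the probability is at least $1-2^{r-b}$. Leaves never face a tie, and the other nodes contribute negligibly as $N\to\infty$. Letting $N$, then $b$, then $r$ tend to infinity gives the ratio $\alpha$. ∎

### 5.2 Hardness of Approximation

**Theorem 5.2.** *For every $\epsilon>0$ there is an integer $\tau_0$ such that, for every $\tau\ge\tau_0$ including $\tau=\infty$, it is NP-hard to approximate $\mathrm{MM}_\tau$ within ratio $\alpha+\epsilon$. This holds for all $0\le\Lambda<\Delta$, on acyclic networks with one misinformation seed and all edge probabilities equal to 1.*

*Proof.* We use the hardness of Label Cover [2, 9, 16]. An instance is a biregular bipartite graph with sides $A$ and $A'$, with a map $\pi_e:\Sigma_0\to\Sigma$ on every edge. A labeling satisfies $e=(a,w)$ if $\pi_e$ sends the label of $a\in A$ to the label of $w\in A'$. For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

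Choose an integer $J\ge2$ with $\frac12(1-(1-1/J)^{2J})\le\alpha+\epsilon$. Then choose an integer $r$ and a number $\delta>0$ with $2J/r+2J^2r^2\delta\le\epsilon$.

**Construction.** The candidates are the pairs $(a,\lambda)\in A\times\Sigma_0$, and $k=|A|$. A *test* consists of a vertex $w\in A'$, a sequence of $2J$ incident edges $e_j=(a_j,w)$ with repetitions allowed, and a map $\eta:\Sigma\to\{1,\dots,J\}$. For each position $j$ and label $\lambda$, put $\sigma=\pi_{e_j}(\lambda)$. In this test, candidate $(a_j,\lambda)$ makes the offer $(\sigma,\,j\bmod2)$ if $\eta(\sigma)=\lceil j/2\rceil$.

For every test, build $N$ copies of its gadget, each with $N$ leaves. Choose $b$ with $2^{|\Sigma|-b}\le\epsilon$, and set $\tau_0=b+2$. A gadget has at most $K_0$ nodes other than leaves, for a constant $K_0$. Take $N=\lceil\max\{k,K_0\}/\epsilon\rceil$. The construction has polynomial size. Let $Q$ be its total number of leaves.

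**Completeness.** Choose the $k$ candidates given by a satisfying labeling. In any test, all their labels project to the label $\sigma$ of $w$. Positions $2\eta(\sigma)-1$ and $2\eta(\sigma)$ therefore make complementary offers. By Lemma 5.1, $\mathrm{OPT}\ge(1-\epsilon)\Delta Q$.

**Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and let $|S|\le k$. Put $S_a=\{\lambda:(a,\lambda)\in S\}$. In a uniformly random test, each $a_j$ is uniform on $A$, so $\mathbb E|S_{a_j}|\le1$. Say that the test *collides* if the sets $\Pi_j=\pi_{e_j}(S_{a_j})$ are not pairwise disjoint.

Fix $i\ne j$. Let $p$ be the probability that $\Pi_i\cap\Pi_j\ne\emptyset$ and $|S_{a_i}|,|S_{a_j}|\le r$. Label each $a$ by a random element of $S_a$. Independently, label each $w$ by choosing a random incident edge $e=(a,w)$ and projecting a random element of $S_a$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $p/r^2$, so $p\le r^2\delta$. Markov's inequality and a union bound show that a test collides with probability at most $2J/r+2J^2r^2\delta\le\epsilon$.

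Collision does not depend on $\eta$. Without a collision, $S$ makes no complementary pair. Moreover, the probability over $\eta$ that $S$ makes any offer is then
$$1-(1-1/J)^{\sum_j|\Pi_j|}\le1-(1-1/J)^{\sum_j|S_{a_j}|}.$$
By Jensen's inequality, the right side has mean at most $1-(1-1/J)^{2J}$ over all tests. By Lemma 5.1, the leaves of gadgets that contain no seed and have noncolliding tests contribute at most $(\alpha+\epsilon)\Delta Q$.

Three contributions remain: leaves of colliding tests, leaves of the at most $k$ gadgets containing a seed, and nodes other than leaves. Each is at most $\epsilon\Delta Q$. Here we use that no edge leaves a gadget, so a seed inside one affects no other. Thus $\mathrm{OPT}\le(\alpha+4\epsilon)\Delta Q$. Rescaling $\epsilon$ proves the theorem. ∎

## 6 Related Work

Kempe, Kleinberg and Tardos [12] established the submodular approach to influence maximization, and Budak, Agrawal and El Abbadi [3] brought it to misinformation mitigation. Reverse sampling later made it scalable [19, 21], and time constraints were studied in [6, 20]. Tie rules are surveyed in [5]. Tong, Wu and Du [22] prove submodularity for dominant and homogeneous priorities. For general priorities, their guarantee depends on the instance. Several other departures from submodularity cause polynomial-factor hardness [13, 17]. To our knowledge, no matching approximation and hardness bounds have been published for fair tie-breaking.

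Work on attribution divides the value of a given campaign among its seeds [18, 23, 24]. Our model and rewards come from [23]. Lemma 3.2 can also be read as an attribution of a team's outcome to its members. It differs from a Shapley allocation in that each share remains usable after the team is dissolved.

The parity representation of the threshold voter model and its annihilating dual are due to Cox and Durrett [7], within the theory of cancellative systems [11]. What we add is the superposition of adaptive rules and the bounded-block lemma. The ratio in Theorem 3.5 is the correlation gap, whose worst-case value for monotone submodular functions is $1-1/e$ [1, 4]. Optimizing a concave Poisson rounding value follows Dughmi, Roughgarden and Yan [8]. The number $(1-e^{-2})/2$ also appears in Feldman's algorithm for symmetric submodular functions [10]. Our reduction combines the complementary set systems of Lund and Yannakakis [14] with Feige's partition systems [9].

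## 7 Conclusion and Future Work

Under fair tie-breaking, $(1-e^{-2})/2$ is both the exact worst-case price of independent participation and the best approximation ratio that can be approached at every fixed horizon, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both positive results follow from decomposing a team's effect into parity signals.

Two questions remain open. The first is whether the same ratio is achievable in polynomial time for an unbounded horizon. Theorem 3.5 shows that rounding is no obstacle, but Lemma 4.2 depends on the depth. The second is to determine the exact ratio for biased or node-specific tie probabilities, where the odd-subset identity no longer applies.
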